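# Conditional Lower Bounds and an Exact Algorithm for the Conjunction of a Subset Test and a Range Test

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An optimal subset of categorical values and an optimal numeric range can each be found in nearly linear time. We study their conjunction, for a Boolean objective attribute, under the entropy or the interclass variance. For $n$ records and $k$ categorical values we compute an optimal conjunction in $n^{3/2}(k\log n)^{O(1)}$ time. Assuming the Orthogonal Vectors Hypothesis, the exponent $3/2$ cannot be lowered at any polynomial cost in $k$, and a single hand probe over the same tests requires exponent $2$. Under the same hypothesis the exponent is at least $7/4$ when $k$ is unrestricted, and trying every range is essentially optimal when the input is a table of polynomially large counts.

***key words:*** *decision trees, conjunctions, hand probing, conditional lower bounds*

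## 1. Introduction

A decision tree is grown by repeatedly choosing a test that divides a set of records into two parts of low impurity. Morishita and Nakaya [7] examined three kinds of expressive tests: subsets of categorical values, ranges and regions, and conjunctions and disjunctions. They treated the first two by convexity. The optimum lies on the convex hull of a planar point set, and one may search this hull by *hand probes* [2], each of which maximizes a linear function. They proved that the third kind is NP-hard when the number of conjuncts is unbounded.

The best subset of $k$ values is found by sorting [5], and a nearly linear algorithm is now known for absolute error too [12]. The best range over $N$ buckets takes $O(N)$ time [4], [6], which improves the $O(N\log N)$ bound of Katoh quoted in [7]. We ask whether these savings survive in the shortest conjunction that uses both:
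$$(C\in S)\wedge(B\in[v_1,v_2]).$$
Such a test selects, for example, some stores during some period. The known methods either try all ranges, in $O(kN^2\log k)$ time, or try all $2^k$ subsets. Since $N$ may equal the number $n$ of records, the former is quadratic in $n$. Rastogi and Shim [9] considered rules mixing the two types of attributes, but optimized support and confidence. We know of no earlier subquadratic algorithm or superlinear lower bound for the present problem.

For a Boolean objective attribute we give an exact algorithm with running time $n^{3/2}(k\log n)^{O(1)}$. Under the Orthogonal Vectors Hypothesis we then rule out, for every $\varepsilon>0$,

1. time $k^{O(1)}n^{3/2-\varepsilon}$;
2. time $O(n^{7/4-\varepsilon})$ for unrestricted $k$;
3. time $k^{O(1)}n^{2-\varepsilon}$ for one hand probe;
4. time $O((kN^2)^{1-\varepsilon})$ for a table of polynomially large counts, when $k$ is any fixed positive power of $N$.

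Thus, when $k$ is small, minimizing the entropy has a lower exponent than the linear problem to which it is customarily reduced. The reason is the curvature of the criterion, which prevents a frequent categorical value from entering and leaving the optimal subset under small changes of the range.

We do not determine the exponent for unrestricted $k$. The lower bounds also apply to numeric objective attributes, but the algorithm does not.

## 2. Preliminaries

### 2.1 Records, Cells and Tests

A relation consists of $n$ records, each of which is *positive* or *negative*. The categorical attribute $C$ has $k$ values. The domain of the numeric attribute $B$ is divided into $N$ ordered *buckets*, possibly one for each distinct value. A *cell* is the set of records with one categorical value in one bucket. The *table* of the relation lists the numbers of positive and negative records in every cell.

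A *range* is a run of consecutive buckets. A *test* consists of a set $S$ of values and a range, and it selects the cells belonging to both. Its negation is a disjunction that induces the same splitting.

### 2.2 Splitting Criteria

Suppose that a test selects $u$ positive and $v$ negative records, and leaves $u'$ and $v'$. We call $(u,v)$ its *stamp point*, and write
$$x=u+v,\quad p=\frac ux,\quad q=1-p,\quad p'=\frac{u'}{n-x},\quad q'=1-p'.$$
A test is *optimal* if, among all tests, it minimizes
$$Imp(u,v)=E(u,v)+E(u',v').$$
For the entropy, $E(u,v)=x\ln x-u\ln u-v\ln v$. For the variance, $E(u,v)=uv/x$, with $E(0,0)=0$. In the latter case $Imp$ is the squared error, and minimizing it maximizes the interclass variance [7, Theorem 2.2]. Both functions $E$ are concave, nondecreasing in each argument, and zero on the axes.

Call a test *regular* if $u,v,u',v'>0$ and $p>p'$. At such a test the gradient of $Imp$ is $(-\alpha,\beta)$, where
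$$\begin{array}{lll}\alpha=\ln(p/p'),&\beta=\ln(q'/q)&\text{for the entropy,}\\ \alpha=(p-p')(q+q'),&\beta=(p-p')(p+p')&\text{for the variance.}\end{array}$$
The *slope* of the test is
$$t=\frac\beta\alpha=\frac{\mathcal M(p,p')}{\mathcal M(q,q')}.\tag{1}$$
Here $\mathcal M$ is the logarithmic mean for the entropy and the arithmetic mean for the variance. Both means are monotone and homogeneous. A *hand probe* with slope $t$ maximizes $u-tv$ over a set of tests.

A concave function lies below its tangent planes, which gives the following fact.

**Proposition 2.1:** Let a regular optimal test have stamp point $(u,v)$ and slope $t$. Every test whose stamp point $(u_1,v_1)$ satisfies $u_1-tv_1\ge u-tv$ is optimal.

### 2.3 Model and Hypothesis

We use a RAM with words of logarithmic length. Comparing two entropies means finding the sign of an integer combination of at most twelve logarithms of integers, with all integers bounded by $n$ in absolute value. By [3], such a combination is either zero or at least $\exp(-(\log n)^{O(1)})$ in absolute value. An exact comparison therefore takes $(\log n)^{O(1)}$ time.

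The *Orthogonal Vectors* problem asks whether two lists of $M$ vectors in $\{0,1\}^d$ contain an orthogonal pair, with one vector from each list. The *Orthogonal Vectors Hypothesis* (OVH) states that for no $\varepsilon>0$ can this be decided in $M^{2-\varepsilon}d^{O(1)}$ time. It follows from the Strong Exponential Time Hypothesis [11].

## 3. Stability of Optimal Subsets of Categorical Values

For a fixed range, some optimal subset consists of the values with the highest fractions of positive records [5]. We show that, at a global optimum, these fractions may be measured on slightly shortened ranges. Put $\Lambda=2\cdot10^5\ln n$.

**Theorem 3.1:** Consider a regular optimal test with subset $S$ and slope $t$, whose range holds at most $\nu$ records. Let a value $c$ have $a$ positive and $b$ negative records in the range, where $X=a+b>0$. Discard some of its cells, containing in total at most $\delta a$ positive and $\delta b$ negative records, where
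$$\delta\le\frac{X}{\Lambda\nu^{3/2}}.$$
Then the remaining counts $a',b'$ satisfy $a'>tb'$ if $c\in S$, and $a'<tb'$ otherwise.

**Proof:** See Appendix. ∎

The proof has two parts. First, moving $c$ to the other side cannot help, so $c$ is separated from the threshold by a margin. This idea comes from the analysis of Hartigan's method by Telgarsky and Vattani [10]. Second, each cell is itself a test, which limits the influence of the discarded cells.

## 4. Computing Optimal Conjunctions

**Theorem 4.1:** For a Boolean objective attribute and either criterion, an optimal test can be computed deterministically in $n^{3/2}(k\log n)^{O(1)}$ time.

This section proves the theorem. The notation $\tilde O$ hides factors polynomial in $k$ and $\log n$, and we assume that $n$ exceeds a suitable constant. We generate candidate tests and return the best.

If no test reduces the impurity, every candidate is optimal. Otherwise an optimal test has $p\ne p'$. We run the algorithm twice, exchanging the two classes, and may therefore assume $p>p'$.

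### Boxes of Ranges

Delete the empty buckets, and halve the sequence of buckets recursively. At a node of the recursion, let $(i,j)$ denote the range made of the last $i$ buckets of the left half and the first $j$ of the right half. A lone bucket is treated as a left half. Every range occurs at some node. It suffices to process a node with $\nu$ records in $\tilde O(\nu^{3/2})$ time, because the numbers $\nu^{3/2}$ sum to at most $n^{3/2}$ on each level.

An interval of indices is *$\delta$-flat* for a nonnegative function if the maximum on the interval is at most $1+\delta$ times the minimum. Let $\delta\le1$ and $1\le X\le n$. For a monotone function with values in $\{0,\dots,X\}$, a greedy scan yields a partition into
$$O(\min\{X,\ \delta^{-1}\log n\})\tag{2}$$
$\delta$-flat intervals.

Each value $c$ has two monotone counting functions on each side, one for its positive and one for its negative records. An interval is flat for $c$ if it is flat for both. A *box* is a product of an interval of indices $i$ and an interval of indices $j$. Its *inner* and *outer corners* are its smallest and largest ranges.

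### Enumerating Subsets

Cut each side into $O(k\log n)$ intervals that are $1$-flat for all values. This gives $\tilde O(1)$ boxes of *level* $0$, which we process separately.

Fix one of them. Let $X_c$ be the number of records of $c$ at its outer corner. Throughout the box, $c$ has between $X_c/2$ and $X_c$ records. Ignore the values with $X_c=0$, and number the others so that $X_1\ge X_2\ge\cdots$. Put
$$\delta_c=\frac{X_c}{2\Lambda\nu^{3/2}}.$$
By (2), each side of the box can be cut into at most $f_c$ intervals that are $\delta_c$-flat for $c$, where $f_c=O(X_c)$ and $f_cX_c=\tilde O(\nu^{3/2})$. In particular, $f_c=\tilde O(\nu^{3/4})$.

Overlaying the cuts for $1,\dots,c$ produces the boxes of level $c$. Each side then has at most $F_c=f_1+\dots+f_c$ intervals. Since the $X_c$ are nonincreasing,
$$F_c=\tilde O(\nu^{3/4}),\qquad F_cX_c=\tilde O(\nu^{3/2}).\tag{3}$$

The *key* of $c$ in a box of level $c$ is its fraction of positive records at the inner corner. Sub-boxes inherit this key. A *state* is a box of level $c$ together with a set $S\subseteq\{1,\dots,c\}$ whose keys all exceed those of $\{1,\dots,c\}\setminus S$. A box carries at most $c+1$ states.

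Dropping $c$ and passing to the enclosing box gives a state of level $c-1$. Hence the states form a tree, which has $\tilde O(\nu^{3/2})$ nodes by (3). We call a state of the last level *final*.

**Proposition 4.1:** Suppose that the box of level $0$ contains the range of an optimal test with $p>p'$. Then some final state has this range in its box, and its subset forms an optimal test with this range. That test is regular, or has $v=0$, or has $u'=0$.

**Proof:** Follow the boxes containing the range. If the given test is regular, apply Theorem 3.1 to each $c$, discarding its cells outside the inner corner of the level-$c$ box. The keys of the selected values exceed $t/(1+t)$, and the other keys are below it.

Otherwise $p>p'$ implies $v=0$ or $u'=0$. Note that a count which vanishes somewhere on a flat interval vanishes on all of it. If $v=0$, select all values that have no negative record in the range. This does not increase $Imp$, and these are exactly the values with key $1$. If instead $u'=0$, select only the values that have a positive record in the range. Again $Imp$ does not increase, and these are exactly the values with nonzero key. ∎

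### Two Hand Probes per Box

It remains to optimize the range for each final state. Put $\eta=\nu^{-2/3}/10$. Add cuts so that every interval is $\eta$-flat for all values. Also make it $\eta$-flat for the numbers of positive and of negative records of the whole relation lying beyond that end of the range. By (2), this takes $\tilde O(\nu^{2/3})$ cuts. We call the resulting boxes *fine*. There are still $\tilde O(\nu^{3/2})$ pairs of a final state and a fine box inside it.

Fix such a pair. Each of $u,v,u',v'$ varies by a factor of at most $1+\eta$ on the fine box. This is immediate for $u$ and $v$. The variation of $u'$ is at most that of the number of positive records outside the range, and hence at most $\eta\min u'$. The same holds for $v'$.

Take the inner and outer corners as candidates. If the four counts are positive, also evaluate the right side of (1) at the inner corner, obtaining $t_0\in[1/n,n]$. From the set $T=\{h/n^3\mid h=1,\dots,2n^4\}$ choose
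$$t_-\in[t_0(1+\eta)^{-4},\,t_0(1+\eta)^{-3}],\qquad t_+\in[t_0(1+\eta)^{3},\,t_0(1+\eta)^{4}].$$
This needs only $O(\log n)$ bits of $t_0$. Keeping the subset fixed, probe the fine box with slopes $t_-$ and $t_+$, and take both answers as candidates.

**Proposition 4.2:** If the pair contains the optimal test of Proposition 4.1, one of these candidates is optimal.

**Proof:** If $v=0$, then $v=0$ throughout the box, and the outer corner is optimal. If $u'=0$, the inner corner is optimal for the analogous reason.

Suppose that the test is regular, with slope $t$. Each of $p,q,p',q'$ is within a factor $1+\eta$ of its value at the inner corner. By (1), $t$ is within a factor $(1+\eta)^2$ of $t_0$, so $t_-<t<t_+$.

Call a positive slope *critical* if two distinct stamp points of the box tie for it. A critical slope is a quotient of two integers in $[1,\eta\nu]$. Distinct critical slopes therefore differ by a factor of at least
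$$1+(\eta\nu)^{-2}=1+1000\eta>(1+\eta)^8\ge t_+/t_-.$$
Thus one of $[t_-,t)$ and $(t,t_+]$ contains no critical slope. A single stamp point is the maximizer throughout that interval, and by continuity it is a maximizer at $t$. One of our probes returns it, and Proposition 2.1 applies. ∎

### Answering the Probes

We use a simple variant of the hull tree of Overmars and van Leeuwen [8]. It maintains a sequence of $O(\nu)$ pairs $(a_h,b_h)$ of nonnegative integers. Given $t\in T$ and an interval of indices, it finds an $i$ in the interval maximizing $\sum_{h\le i}(a_h-tb_h)$.

Build a balanced binary tree on the indices. At any node, the best prefix sum ending in the right child, minus the best ending in the left child, is nonincreasing in $t$. Store the first $t\in T$ at which this difference is nonpositive, if there is one, together with the sum of the node's pairs.

One descent now evaluates a node for any $t$ in $O(\log n)$ time, so a query takes $O(\log^2n)$ time. After a pair changes, we recompute its ancestors from the bottom up, each by binary search in $T$. An update thus takes $O(\log^3n)$ time.

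Keep one such structure for each side, initially zero, and traverse the tree of states depth first. On entering a state of level $c$ with $c\in S$, add the cells of $c$ that lie between the inner and outer corners of its box. Remove them on leaving. At a final state, the stored prefix sums differ from the true counts by a constant on each side of the box. The probes are therefore answered correctly, one side at a time.

At most $X_c$ nonempty cells of $c$ are involved. Each is added for one interval on its own side, at most $F_c$ intervals on the other side, and at most $c+1$ subsets. By (3), there are $\tilde O(\nu^{3/2})$ updates in all. With precomputed prefix counts, the remaining work is $\tilde O(1)$ per state and per candidate. This proves Theorem 4.1. ∎

## 5. Lower Bounds for Computing Optimal Conjunctions

**Theorem 5.1:** Assume OVH, and let $\varepsilon>0$. For a Boolean objective attribute and either criterion,

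(a) an optimal test cannot be computed in $k^{O(1)}n^{3/2-\varepsilon}$ time;

(b) an optimal test cannot be computed in $O(n^{7/4-\varepsilon})$ time for unrestricted $k$;

(c) a hand probe with slope $1$ over all tests cannot be answered in $k^{O(1)}n^{2-\varepsilon}$ time.

**Theorem 5.2:** Assume OVH, and fix $\rho,\varepsilon>0$. For neither criterion can an optimal test be computed in $O(N^{2+\rho-\varepsilon})$ time from a table with $N$ buckets, at most $N^\rho$ values, and $N^{O(1)}$ records. The last exponent depends only on $\rho$.

Both proofs add a heavy value that makes the criterion nearly quadratic. The exponent $3/2$ arises because, up to factors polynomial in $d$, this takes only $M^{4/3}$ records for $M$ vectors.

### Adding a Heavy Value

The *excess* of a set of $x$ records is $z=u-v$. Suppose that the whole relation has excess zero, and put
$$Q=\frac{z^2}{x}+\frac{z^2}{n-x},$$
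with $Q=0$ for a trivial splitting. The reduction in impurity is $Q/4$ for the variance. For the entropy it is $x\psi(z/x)+(n-x)\psi(z/(n-x))$, where
$$\psi(r)=\sum_{h\ge1}\frac{r^{2h}}{2h(2h-1)},\qquad r^2\le2\psi(r)\le r^2+r^4.$$
In both cases, then, optimal tests maximize a quantity $G$ satisfying
$$Q\le G\le Q\Bigl(1+\frac{z^2}{\min(x,n-x)^2}\Bigr)\le2Q.\tag{4}$$

Let $K$ be a positive integer and $L$ a positive multiple of $48$. Put
$$n=L^5K^4,\qquad H=L^3K^2,\qquad\omega=\frac{2H}{n^2}=\frac2{L^7K^6}.$$
Let $R_0$ be a relation with a distinguished bucket $0$ such that
$$|R_0|\le LK^4,\quad\text{and every test on }R_0\text{ has }z^2\le Lx.\tag{5}$$
Write $z_0$ for the excess of $R_0$. Append an outer bucket at each end, and add a value $c_0$ with the following three cells.

| Bucket | Size | Excess |
|---|---|---|
| left outer | $n/4$ | $-H/2$ |
| $0$ | $n/2$ | $H$ |
| right outer | $n/4-\lvert R_0\rvert$ | $-H/2-z_0$ |

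These cells exist, because each excess has the parity of its size and is smaller in absolute value. The new relation has $n$ records and excess zero. Call a test *central* if it selects the middle cell of $c_0$ and neither outer cell. Define the *score* of a test as $\sqrt{nG}/2-H$, so that optimal tests maximize the score.

**Proposition 5.1:** Every optimal test is central. If a central test selects from $R_0$ a set of size $\xi$ and excess $\zeta$, its score differs from $\zeta+\omega\xi^2$ by at most
$$\frac1{12}+\frac{|\zeta|+\omega\xi^2}{L^2}.$$

**Proof:** By (5), the part of any test in $R_0$ has $\xi\le n/L^4$ and $|\zeta|\le H/L^2$. This includes $R_0$ itself.

The middle cell of $c_0$ alone has $G\ge4H^2/n=4L$. A test with no cell of $c_0$ has $G<3L$ by (4) and (5). So does a test with all three cells, because its complement is a test with none. A test with exactly one outer cell has $|z|\le0.51H$ and $0.24n\le x\le0.76n$, so again $G<3L$. Only central tests remain.

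For a central test put $w=4\xi^2/n^2\le4/L^8$. Then
$$\frac{\sqrt{nQ}}2=\frac{H+\zeta}{\sqrt{1-w}},\qquad 1+\frac w2\le\frac1{\sqrt{1-w}}\le1+\frac w2+w^2.$$
Since $Hw/2=\omega\xi^2$, the number $\sqrt{nQ}/2$ differs from $H+\zeta+\omega\xi^2$ by at most $w(|\zeta|+2\omega\xi^2)$. By (4), replacing $Q$ with $G$ adds at most $4H^3/n^2=4/(LK^2)\le1/12$. ∎

### Encoding Vectors

We use the familiar passage from orthogonality to Hamming distance; see, for example, [1]. Replace each vector $\mathbf a$ of the first list by $(\mathbf a,\mathbf 1-\mathbf a,\mathbf 0)$, and each $\mathbf b$ of the second by $(\mathbf b,\mathbf 0,\mathbf 1-\mathbf b)$. Call the new vectors $\mathbf a_1,\dots,\mathbf a_M$ and $\mathbf b_1,\dots,\mathbf b_M$. Let the vectors with index $0$ or $M+1$ be zero. Then $\|\mathbf a_i-\mathbf b_j\|_1\le2d$, with equality exactly when $i,j$ index an orthogonal pair of the input.

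Introduce $6d$ values $(h,\sigma)$, where $1\le h\le3d$ and $\sigma=\pm1$. Take a segment of buckets on each side of bucket $0$, numbered outward. Give $(h,\sigma)$ the excess $\sigma(\mathbf a_i[h]-\mathbf a_{i-1}[h])$ in the $i$th left bucket, and $-\sigma(\mathbf b_j[h]-\mathbf b_{j-1}[h])$ in the $j$th right bucket. Each of these needs at most one record, which we call a *signal record*.

The first $i$ left and $j$ right buckets give $(h,\sigma)$ the excess $\sigma(\mathbf a_i[h]-\mathbf b_j[h])$. These $6d$ excesses sum to zero, and the positive ones sum to $\|\mathbf a_i-\mathbf b_j\|_1$.

### Proof of Theorem 5.1

Take $g\le K$ instances of Orthogonal Vectors, each with lists of length $M=K^3$, and put $L=48d$. Encode each instance with its own $6d$ values and its own two segments of $M+1$ buckets. On both sides, arrange the segments outward from bucket $0$ in the order of the instances.

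In the last bucket of each segment, give each of its values $2M$ further *ballast records* of total excess $-2g$. Call the resulting relation $R_0$.

We verify (5). An instance has at most $6d\cdot8M=LK^3$ records, so $|R_0|\le LK^4$. Now consider any test.

- The signal records of a value cancel over a complete segment, and a range cuts at most two segments. The selected signal records therefore have $z^2/x\le|z|\le12d$.
- The selected ballast records have $z/x=-g/M$ and $x\le24dgM$. They therefore have $z^2/x\le24dg^3/M\le24d$.

By the Cauchy–Schwarz inequality, $z^2/x$ is subadditive over disjoint sets. Hence it is at most $36d\le L$ for the test, and we may add the heavy value.

Consider a central test. Call an instance *closed* if the range contains the last bucket of one of its segments. Every value of a closed instance has excess at most $1-2g\le-g$ in the range.

At most one other instance has records in the range. Let $s=\|\mathbf a_i-\mathbf b_j\|_1$, where the range contains $i$ and $j$ buckets of its two segments. Put $s=0$ if there is no such instance. If the test selects $r$ values of closed instances, then
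$$\zeta\le s-rg,\qquad \xi\le\min(1+r,g)\,LK^3,\qquad \omega\xi^2\le\frac{2(1+2rg)}{L^5}.$$
The function $\zeta+|\zeta|/L^2$ is increasing. By Proposition 5.1, the score is therefore at most
$$s-rg+\frac{2d+rg}{L^2}+\frac{4(1+2rg)}{L^5}+\frac1{12}\le s+\frac14.$$

Suppose that some instance has an orthogonal pair. End the range at this pair, and select $c_0$ together with the values of that instance having positive excess. Then $\zeta=2d$, and the score is at least $2d-1/4$. Since $s$ is an integer, every optimal test has $s=2d$. Inspecting the endpoints of an optimal range thus decides whether any instance has an orthogonal pair.

Now let an instance with lists of length $M_0$ be given. We repeat vectors whenever a list must be lengthened.

For (a), take $g=1$ and $K=\lceil M_0^{1/3}\rceil$. Then $k=6d+1$ and $n=O(d^5M_0^{4/3})$.

For (b), let $K$ be the least perfect square with $K^{7/2}\ge M_0$. Divide each list into $\sqrt K$ parts of length $K^3$, and use the $g=K$ pairs of parts as instances. Then $n=O(d^5M_0^{8/7})$.

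In both cases the relation is built in time nearly linear in $n$, and the stated running time would contradict OVH.

For (c), use $R_0$ from (a). In place of the heavy value, add a value with $2d+1$ positive records in bucket $0$. There are now $O(dM_0)$ records. A range missing bucket $0$ permits excess at most $2d$. For a range containing it, the largest excess is $2d+1+s$. The probe therefore attains $4d+1$ exactly when an orthogonal pair exists. ∎

### Proof of Theorem 5.2

This time all instances share the same buckets, and the curvature of the criterion selects one of them.

Take $g$ instances with lists of length $M$, and values $1,\dots,k$, where $k=100d^3g$. For $\ell=0,\dots,g-1$, instance $\ell$ uses the *group* of $6d$ values that follow $100d^3\ell$. Encode every instance in buckets $\pm1,\dots,\pm M$, repeating each signal record $20d^2$ times. Let $W\le240d^3gM$ be the number of these records. Put
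$$L=48(k^2+W),\qquad K=L^4.$$
Choose an odd integer $m$ within distance $1$ of $\omega^{-1/2}$. In bucket $0$, give each value $c$ exactly $m$ records, with excess $-(2c-1)$.

Since $m\le L^4K^3$, there are at most $LK^4$ records. Every test has $|z|\le k^2+W\le L$ and $|z|\le x$. Hence (5) holds, and we add the heavy value.

Consider a central test selecting $S\subseteq\{1,\dots,k\}$ besides $c_0$. Let $inv(S)$ count the pairs $c<c'$ with $c\notin S$ and $c'\in S$. Then
$$\sum_{c\in S}(2c-1)=|S|^2+2\,inv(S).$$
Moreover, $\xi$ is within $k+W\le L$ of $|S|\omega^{-1/2}$, and $\sqrt\omega\le L^{-3}$. It follows that $\omega\xi^2$ is within $1/L$ of $|S|^2$. By Proposition 5.1, the score is within $1/4$ of
$$(\text{excess of the selected signal records})-2\,inv(S).\tag{6}$$

A group contributes nothing to the first term unless $S$ splits it, and it never contributes more than $40d^3$.

Suppose that $S$ splits $r\ge2$ groups. The largest selected value $c'$ and the smallest omitted value $c$ satisfy $c'-c\ge100d^3(r-1)-6d$. Each value between them forms a counted pair with one of them, and $(c,c')$ is counted as well. Thus $inv(S)\ge c'-c\ge94d^3(r-1)$, and (6) is negative.

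If $S$ splits at most one group, then (6) is at most $40d^3-20d^2$, unless the range ends at an orthogonal pair of that instance.

Conversely, let the range end at an orthogonal pair of some instance. Select all values preceding its group, and the $2d$ members of the group with positive signal excess. Then $inv(S)\le8d^2$, so (6) is at least $40d^3-16d^2$. Consequently, if any instance has an orthogonal pair, the endpoints of every optimal range index such a pair in one of the $g$ instances.

Finally, given lists of length $M_0$, divide them into parts of length $M=\lceil M_0^{2/(2+\rho)}\rceil$. This gives $g=O(M^\rho)$ instances. Add empty buckets, if necessary, until $N^\rho\ge k+1$. Then $N\le Md^{O(1)}$ up to a constant factor, and $n=L^{21}=N^{O(1)}$. The table has $O(M^{1+\rho})d^{O(1)}$ entries and is built in nearly linear time. An $O(N^{2+\rho-\varepsilon})$-time algorithm would therefore contradict OVH. ∎

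## Appendix

Moving $c$ to the other side of the splitting gives another test. By optimality and concavity, $\alpha a-\beta b$ is therefore nonnegative if $c\in S$, and nonpositive otherwise. It suffices to show that discarding the cells changes this number by less than its absolute value. Let $\mu$ be the fraction of positive records in the relation, so that $p'<\mu<p$.

### Proof of Theorem 3.1 for the Variance

Put $\theta=(p+p')/2$ and $r=a/X$. Then $\alpha a-\beta b=2(p-p')(a-\theta X)$.

Moving $c$ while keeping the predictions $p,p'$ raises the squared error by $2(p-p')X|r-\theta|$. Updating the prediction on the selected side, which still has at most $\nu$ records, then lowers it by at least $X^2(r-p)^2/\nu$. Optimality gives
$$2(p-p')|r-\theta|\ge\frac{X(r-p)^2}{\nu}.$$
At least one of $|r-\theta|$ and $|r-p|$ is at least $(p-p')/4$. In either case,
$$|a-\theta X|\ge\frac{(p-p')X^2}{32\nu}.$$

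The optimal interclass variance is $x(n-x)(p-p')^2/n\le\nu(p-p')^2$. A nonempty cell with positive fraction $r_0$ is a test with interclass variance at least $(r_0-\mu)^2$. Hence $|r_0-\theta|\le2\sqrt\nu\,(p-p')$.

The discarded cells thus change $a-\theta X$ by at most $2\delta X\sqrt\nu\,(p-p')$. This is smaller than the displayed lower bound, because $\Lambda>64$. ∎

### Proof of Theorem 3.1 for the Entropy

For odds $o,o'\in[0,\infty]$ put
$$\Delta(o,o')=1-\frac{\min(o,o')}{\max(o,o')},$$
with $\Delta(o,o)=0$. This function satisfies the triangle inequality, and
$$|\alpha a-\beta b|=\Delta(a/b,t)\max(\alpha a,\beta b).\tag{7}$$
Let $\gamma=\min(1,\alpha+\beta)$. As $\alpha,\beta\le\ln n$, we have $\alpha+\beta\le2\gamma\ln n$.

By (1), $u'/v'<t<u/v$. The logarithmic mean lies between the geometric and arithmetic means, so
$$\frac{tv}u\le\frac{1+e^{-\alpha}}2\,e^{-\beta/2}\le\frac{1+e^{-(\alpha+\beta)/2}}2\le1-\frac\gamma6.\tag{8}$$
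We also have
$$\beta\le2p(\alpha+\beta)\le4p\gamma\ln n.\tag{9}$$
The first inequality is clear for $p\ge1/2$, and otherwise follows from $\beta=t\alpha<p\alpha/q$.

**The margin of $c$.** We claim that
$$\Delta(a/b,t)\ge\frac{\gamma X}{2\cdot10^4\,\nu\ln n}.\tag{10}$$
Since $X\le\nu$, we may assume $\Delta(a/b,t)\le\gamma/12$. Then $a,b>0$ and $\alpha a\le2\beta b$. By (8) and the triangle inequality,
$$a/b<u/v,\qquad bu-av\ge\gamma bu/12.$$

Put $\lambda=\min(1,v/b)$, and move the fraction $\lambda$ of $c$ to the other side. The resulting point lies between two stamp points, so by concavity its impurity is at least the optimum. During the move, $u$, $v$ and $x$ never exceed twice their initial values.

The second derivative of $E$ in direction $(a,b)$ is $-(bu-av)^2/(uvx)$, and its numerator is constant during the move. Apply Taylor's formula on the selected side and concavity on the other side. We obtain
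$$\lambda|\alpha a-\beta b|\ge\frac{\lambda^2(bu-av)^2}{16uvx}.$$
Since $b/v>a/u$, we have $\lambda b/v\ge\min(1,X/x)\ge X/\nu$. Therefore
$$|\alpha a-\beta b|\ge\frac{\gamma^2bpX}{2304\,\nu}.$$
Dividing by $2\beta b$ and using (7) and (9) proves (10).

**The influence of a cell.** We claim that a nonempty cell with counts $a_0,b_0$ satisfies
$$\Delta(a_0/b_0,t)\le3\gamma\sqrt\nu.\tag{11}$$
We may assume $\gamma<1/3$, so that $\gamma=\alpha+\beta$. Then
$$p-p'=pq'(1-e^{-\gamma})\le\gamma e^\gamma\mu(1-\mu)\le2\gamma\mu(1-\mu).$$

Let $D$ denote the binary Kullback–Leibler divergence. The optimal test reduces the impurity by $xD(p\|\mu)+(n-x)D(p'\|\mu)$. Replacing $\mu$ by any other number can only increase this expression. Taking $p'$ shows that it is at most
$$xD(p\|p')\le x(p-p')\gamma\le2\nu\gamma^2\mu(1-\mu),$$
where we used $D(p\|p')+D(p'\|p)=(p-p')\gamma$.

Let $r_0$ be the positive fraction of the cell, and put $\Delta_0=\Delta(a_0/b_0,\mu/(1-\mu))$. The cell, taken as a test, reduces the impurity by at least $D(r_0\|\mu)$. For $r_0\ge\mu$, Taylor's formula gives
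$$D(r_0\|\mu)\ge\frac{(r_0-\mu)^2}{2r_0(1-\mu)}\ge\frac{\Delta_0^2\,\mu(1-\mu)}2.$$
The last bound holds for $r_0<\mu$ by symmetry. Optimality now yields $\Delta_0\le2\gamma\sqrt\nu$.

Both $t$ and $\mu/(1-\mu)$ lie between $u'/v'$ and $u/v$, whose ratio is $e^\gamma$. Their distance under $\Delta$ is thus at most $\gamma$, and (11) follows.

**Conclusion.** Apply (7) and (11) to each discarded cell. Together these cells change $\alpha a-\beta b$ by at most
$$3\gamma\sqrt\nu\,\delta(\alpha a+\beta b)\le\frac{6\gamma X}{\Lambda\nu}\max(\alpha a,\beta b).$$
By (7), (10) and the choice of $\Lambda$, this is less than $|\alpha a-\beta b|$. ∎
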